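\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bK}{\mathbf{K}}

\title{A Short Proof of the Error Bound for the\\ Graph Hilbert-Schmidt Independence Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel measures of dependence are computed from Gram matrices. In a latent position random graph the Gram matrix is hidden, and one sees a single Bernoulli draw of each off-diagonal entry. Wen and Szab\'o (2026) introduced the graph Hilbert-Schmidt independence criterion (GHSIC) for $M\ge2$ such graphs, and bounded the error of its spectral estimator through a long analysis of the estimated node embeddings. We give a short proof of their theorem in which no embeddings or eigenspaces are compared. With all graphs but one fixed, the squared statistic is a quadratic form in which the remaining Gram matrix supplies the coefficients, and its stability follows by expanding one square. The argument (i) recovers their bound with its constants from a subset of their hypotheses, (ii) gives a sharper bound that needs no eigengap, and (iii) yields the rate $\cO_p(n^{-1/3})$ in the number of nodes $n$, without logarithmic factors, for every fixed model and suitable embedding dimensions.
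\end{abstract}

\noindent\textbf{Keywords:} Hilbert-Schmidt independence criterion, latent position random graph, spectral truncation, matrix perturbation

\section{Introduction}

The Hilbert-Schmidt independence criterion (HSIC; \citealt{gretton05,pfister18}) compares a joint distribution with the product of its marginals in a reproducing kernel Hilbert space (RKHS). For universal kernels it vanishes exactly under joint independence \citep{szabo18}, and its empirical version requires only Gram matrices. This makes it well suited to latent position random graphs (LPRGs; \citealt{hoff02,tang13}), whose adjacency matrix is a noisy copy of a Gram matrix.

\citet{wen26rkhs} used this link to estimate the dependence of two LPRGs consistently. \citet{ws26} extended the measure to $M\ge2$ graphs under the name GHSIC. Their main result (Theorem~2 there) is a finite-sample error bound, and to our knowledge theirs is its only proof so far. That proof aligns the spectral embedding of each adjacency matrix with the embedding of the hidden Gram matrix, extending the decomposition of \citet{athreya18}. It uses (i) the $\sin\Theta$ theorem \citep{davis70}, (ii) a continuity estimate for the operator absolute value \citep{aleksandrov11}, (iii) upper and lower bounds on the norm of the edge noise, (iv) relative concentration of covariance operators, and (v) an isometry between two truncated feature spaces \citep{tang13}.

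None of these tools is needed, since the statistic depends on the embeddings only through their Gram matrices. We exchange the Gram matrices one at a time, and bound the effect of each exchange by an elementary inequality for quadratic forms. We also truncate the kernels at the population level, so that the truncation error is deterministic. Our \textbf{contributions} are the following.
\begin{enumerate}
\item We prove an error bound (Theorem~\ref{thm:main}) using only Hoeffding's inequality, a net of the sphere and Weyl's inequality. It implies the theorem of \citet{ws26} in full (Corollary~\ref{cor:ws}).
\item With the same lemmas we prove, and improve, the convergence rates stated in that work (Theorem~\ref{thm:rate}).
\end{enumerate}

Several ingredients have precedents. For $M=2$, the quadratic form we use is the trace formula of \citet{gretton05}. Our stability inequality is a relative of the perturbation bounds for matrix square roots \citep{schmitt92} and for the Procrustes problem \citep{arias20}, and depends on the smallest non-zero eigenvalue in the same way. The Cauchy-Schwarz step in our truncation bound is the one behind the factorization of cross-covariance operators \citep{baker73}. We treat covariance operators as in \citet{rosasco10}, and split the sampling error as in \citet{kalinke23} and \citet{ws26}. The bound on the rows of the embedding in Section~\ref{sec:rates} is a two-step version of the Neumann expansion used, for example, by \citet{cape19}; \citet{tang25} give finer row-wise results under eigengap conditions.

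Section~\ref{sec:problem} describes the model, Section~\ref{sec:estimator} states the results, and Section~\ref{sec:conclusions} concludes. The supplement contains all proofs.

\section{Problem Formulation}\label{sec:problem}

We start with \textbf{notations}. Let $[n]=\{1,\dots,n\}$, and let $e_1,\dots,e_n$ be the standard basis of $\R^n$. We write $\|\cdot\|$ for the norm of a Hilbert space and for the operator norm, and $\langle\cdot,\cdot\rangle_F$, $\|\cdot\|_F$ for the Frobenius inner product and norm. Tensor products of Hilbert spaces carry their Hilbert norm. The relation $B\preceq B'$ means that $B'-B$ is positive semi-definite (PSD). For vectors $v_1,\dots,v_n$ in a Hilbert space, the Gram matrix $[\langle v_i,v_j\rangle]_{i,j}$ and the operator $\sum_i v_i\otimes v_i$ have the same non-zero eigenvalues; we use this without further comment.

The \textbf{model} is as follows. Let $n,M\ge2$. For $m\in[M]$, let $\cX^m$ be a compact metric space, and let $k^m:\cX^m\times\cX^m\to[0,1]$ be a continuous kernel with (separable) RKHS $\cH^m$ and feature map $\phi^m(x)=k^m(\cdot,x)$. Put $a_m=\sup_x\|\phi^m(x)\|\le1$ and $a=\prod_m a_m$. The latent positions $X_1,\dots,X_n$ are independent copies of a random element $X=(X^m)_{m=1}^M$ of $\cX^1\times\dots\times\cX^M$. Their Gram matrices, diagonal included, are $K^m=[k^m(X_i^m,X_j^m)]_{i,j=1}^n$.

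We observe symmetric matrices $A^1,\dots,A^M\in\{0,1\}^{n\times n}$ with zero diagonal. For each $m$, given the latent positions, the entries $A^m_{ij}\sim\mathrm{Bernoulli}(K^m_{ij})$ with $i<j$ are independent. Nothing is assumed about how the edges of different graphs are coupled. The \textbf{target} is the GHSIC,
\begin{equation}\label{eq:target}
H=\|T\|,\qquad T=\E\Big[\bigotimes_{m=1}^M\phi^m(X^m)\Big]-\bigotimes_{m=1}^M\E\,\phi^m(X^m).
\end{equation}
The bounds involve the eigenvalues $\lambda^m_1\ge\lambda^m_2\ge\dots\ge0$ of the operator $C^m=\E[\phi^m(X^m)\otimes\phi^m(X^m)]$, padded with zeros if there are finitely many. The non-zero ones are also those of the integral operator of $k^m$. We write $\hat C^m$ and $T_n$ for $C^m$ and $T$ with each expectation replaced by the average over $X_1,\dots,X_n$.

\section{The Estimator}\label{sec:estimator}

Let $\bG=(G^m)_{m=1}^M$ be a tuple of PSD $n\times n$ matrices. Choose vectors with $G^m_{ij}=\langle y_i^m,y_j^m\rangle$, let $\bar y^m=\frac1n\sum_i y_i^m$, and define
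\begin{equation}\label{eq:h}
h(\bG)=\Big\|\frac1n\sum_{i=1}^n\bigotimes_{m=1}^M y_i^m-\bigotimes_{m=1}^M\bar y^m\Big\|.
\end{equation}
The choice of vectors is irrelevant, because expanding the square gives the usual V-statistic
\[
h(\bG)^2=\frac1{n^2}\sum_{i,j}\prod_m G^m_{ij}+\prod_m\Big(\frac1{n^2}\sum_{i,j}G^m_{ij}\Big)-\frac2n\sum_i\prod_m\Big(\frac1n\sum_j G^m_{ij}\Big).
\]
In particular, $h(\bK)=\|T_n\|$ for $\bK=(K^m)_{m=1}^M$.

Fix embedding dimensions $d^m\in[n]$. Let the diagonal matrix $S^m$ hold the $d^m$ largest eigenvalues of $|A^m|=((A^m)^\top A^m)^{1/2}$, and let the columns of $U^m$ be corresponding orthonormal eigenvectors. The estimator of \citet{ws26} is
\[
\hat H=h(\hat\bK),\qquad \hat K^m=U^mS^m(U^m)^\top .
\]
Here $\hat K^m$ is the Gram matrix of the embedded nodes $\hat\phi^m_i=(S^m)^{1/2}(U^m)^\top e_i$. We measure their size by the observable quantity
\[
\rho=\prod_{m=1}^M\max\big\{1,\|\hat\phi_1^m\|,\dots,\|\hat\phi_n^m\|\big\}.
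\]

\subsection{Main Result}

We abbreviate $\lambda^m_{d^m}$ and $\lambda^m_{d^m+1}$ to $\lambda^m_d$ and $\lambda^m_{d+1}$, and put $\Lambda=\sum_m\lambda^m_{d+1}$. For $\eta\in(0,1)$, the noise level, the sampling term and the truncation term are
\[
\eps=2\sqrt{\frac{2\log(16M/\eta)}{n}},\qquad
\sigma=2a\sqrt{\frac{2\log(16/\eta)}{n}}+\eps\sum_{m=1}^Ma_m,\qquad
\beta=\min\Big\{H,\frac{4\Lambda}{H}\Big\},
\]
with $\beta=0$ if $H=0$. A minimum is at most the geometric mean, so $\beta\le2\sqrt\Lambda$.

\begin{theorem}[Error bound without eigengap]\label{thm:main}
Let $\eta\in(0,1)$ and suppose that $\lambda^m_d\ge4\eps$ for all $m\in[M]$. Then, with probability at least $1-\eta$, both
\begin{align}
\hat H-H&\le\sigma+6\rho\sum_{m=1}^M\frac{\eps}{\sqrt{\lambda^m_d}}\qquad\text{and}\label{eq:upper}\\
H-\hat H&\le\sigma+\beta+6\rho\sum_{m=1}^M\frac{\lambda^m_{d+1}+3\eps}{\sqrt{\lambda^m_d}}.\label{eq:lower}
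\end{align}
In particular, the right-hand side of \eqref{eq:lower} then bounds $|H-\hat H|$.
\end{theorem}

To state the bound of \citet{ws26}, fix constants $c_2^m\ge2$ and let
\begin{gather*}
\delta^m=\lambda^m_d-\lambda^m_{d+1},\qquad c_1^m=c_2^m\log(2+\log(2n)),\qquad b_m=\|(C^m)^{-1/2}\|\in(0,\infty],\\
t_m=\frac{9a_m^2}{n}\log\frac{24Mn}{\eta},\qquad \cN_m=\sum_{j\ge1}\frac{\lambda^m_j}{\lambda^m_j+t_m}.
\end{gather*}

\begin{corollary}[The bound of Wen and Szab\'o]\label{cor:ws}
Let $\eta\in(0,1)$ and suppose that, for all $m\in[M]$,
\begin{itemize}
\item[(A)] $\delta^m\ge16c_1^m\sqrt{\log(4608Mn/\eta)/n}$,
\item[(B)] $\lambda^m_{d+1}\le8(\log2)\sqrt{d^m\log(64Mn/\eta)/n}$,
\item[(C)] $\max_i\|\hat\phi^m_i\|\le d_{k^m}$ for a constant $d_{k^m}\ge1$.
\end{itemize}
Put $d_k=\prod_m d_{k^m}$. Then, with probability at least $1-\eta$,
\begin{equation}\label{eq:ws}
|H-\hat H|\le\sigma+6\sqrt{\frac32}\sum_{m=1}^Mb_m\sqrt{\cN_m}\,(\lambda^m_{d+1}+t_m)+2d_k\sum_{m=1}^MD_m,
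\end{equation}
where $D_m=312\sqrt2\,c_1^md^m(\delta^m)^{-1/2}\sqrt{\log(3456Mn/\eta)/n}$. If in addition $t_m\le\lambda^m_1$ for all $m$, then \eqref{eq:ws} remains true with all the $b_m$ replaced by $1/H$, or by $0$ when $H=0$.
\end{corollary}

\noindent\textbf{Remarks (assumptions)}:
\begin{itemize}
\item Corollary~\ref{cor:ws} contains Theorem~2 of \citet{ws26}. Condition (A) is their Assumption~2(ii) at level $\eta/(768M)$, and (B) is their hypothesis (iii); their lower bound on $n$ puts both in force. Condition (C) is their hypothesis (v), and $c_2^m\ge2$ is part of their (ii). Their bound is \eqref{eq:ws} with $D_m$ replaced by a sum of five non-negative terms, the first of which is $D_m$.
\item We do not use their conditions on graph density, on the ratio of an eigenvalue to the maximal degree, or on simple eigenvalues. Universality and full support are not needed either.
\item If $C^m$ has infinitely many positive eigenvalues, then $b_m=\infty$ and the original bound carries no information. The last sentence of the corollary supplies a finite constant in its place. The extra condition $t_m\le\lambda_1^m$ is their hypothesis (iv).
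\end{itemize}

\citet{ws26} also state rates for polynomially and exponentially decaying spectra. These need a separate argument: there $b_m=\infty$, and in the exponential case their choice of $d^m$ violates (B) for large $n$. The next theorem covers both cases, and also dispenses with (C).

\begin{theorem}[Convergence rate]\label{thm:rate}
Fix $M$, the kernels and the law of $X$. Let $d^m=d^m(n)$ satisfy $\lambda^m_d=\Omega(n^{-1/3})$ for all $m\in[M]$. Then $\rho=\cO_p(1)$ and
\[
|H-\hat H|=\cO_p\Big(\sum_{m=1}^M\big[\lambda^m_{d+1}+(n\lambda^m_d)^{-1/2}\big]\Big).
\]
\end{theorem}

\noindent\textbf{Remarks (convergence rates)}: The first two items use the dimensions of \citet{ws26}, rounded to integers.
\begin{itemize}
\item \textbf{Exponential decay}: If $\lambda^m_j=\Theta(e^{-\tau_mj})$ and $d^m=\frac{\log n}{3\tau_m}+\cO(1)$, the error is $\cO_p(n^{-1/3})$. This is their rate without its logarithmic factors.
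\item \textbf{Polynomial decay}: Let $\lambda^m_j=\Theta(j^{-\alpha_m})$ and $d^m=\Theta(n^{\theta_m/\alpha_m})$, where $\theta_m=\frac{2\alpha_m+1}{6\alpha_m+5}<\frac13$. Graph $m$ then contributes $\cO_p(n^{-\theta_m})$. Their rate, up to logarithms, is $n^{-\theta_m+1/(2\alpha_m)}$.
\item \textbf{Arbitrary spectrum}: If every $C^m$ is non-zero, the choice $d^m=\max\{j:\lambda^m_j\ge n^{-1/3}\}$ gives $\cO_p(n^{-1/3})$, whatever the decay.
\item \textbf{Constants}: The implied constants depend on the model, in particular on $1/H$ when $H>0$. We do not claim uniformity over the law of $X$.
\end{itemize}

\section{Conclusions}\label{sec:conclusions}

The error of the spectral GHSIC estimator can be controlled at the level of Gram matrices, without recovering the latent features up to rotation. This shortens the proof of the known bound and removes its eigengap condition. We have not addressed whether the exponent $1/3$ is optimal.

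\appendix
\begin{center}{\large\bf Supplement}\end{center}

Section~\ref{sec:external} lists the classical results we cite. Section~\ref{sec:own} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:ws}. Section~\ref{sec:rates} is needed only for Theorem~\ref{thm:rate}.

\section{External Results}\label{sec:external}

\begin{lemma}[Hoeffding's inequality; Theorem~2 of \citealt{hoeffding63}, Theorem~3.5 of \citealt{pinelis94}]\label{lem:hoeffding}
Let $\xi_1,\dots,\xi_N$ be independent and centered, and let $x>0$.
\begin{itemize}
\item[(i)] If each $\xi_i$ takes values in a real interval of length $w_i$, then $|\sum_i\xi_i|\le(\frac x2\sum_iw_i^2)^{1/2}$ with probability at least $1-2e^{-x}$.
\item[(ii)] If the $\xi_i$ take values in a separable Hilbert space and $\|\xi_i\|\le w$, then $\|\sum_i\xi_i\|\le w\sqrt{2Nx}$ with probability at least $1-2e^{-x}$.
\end{itemize}
\end{lemma}

\begin{lemma}[Net of the sphere; Lemmas~5.2 and 5.4 of \citealt{vershynin12}]\label{lem:net}
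There is a set $\mathcal V$ of at most $9^n$ unit vectors in $\R^n$ such that $\|B\|\le2\max_{v\in\mathcal V}|v^\top Bv|$ for all symmetric $B\in\R^{n\times n}$.
\end{lemma}

\begin{lemma}[Weyl's inequality; \citealt{weyl12}]\label{lem:weyl}
Let $B$ and $B'$ be symmetric matrices of equal size, or compact PSD operators on the same Hilbert space. Their $j$-th largest eigenvalues differ by at most $\|B-B'\|$.
\end{lemma}

\section{Own Results}\label{sec:own}

\subsection{Lemmas for the Proof of Theorem~\ref{thm:main}}

The first lemma replaces the perturbation analysis of the embeddings. Its part (ii) is used only in Section~\ref{sec:rates}.

\begin{lemma}[Stability of $h$]\label{lem:stability}
Let $\bG$ and $\bF$ be tuples of PSD $n\times n$ matrices with $G^m_{ii},F^m_{ii}\le r_m^2$ for all $i$ and $m$, where $r_m\ge1$. Put $r=\prod_mr_m$.
\begin{itemize}
\item[(i)] Suppose that the non-zero eigenvalues of $G^m$ are at least $ns_m>0$, and let $P^m$ be the orthogonal projection onto the range of $G^m$. Then
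\[
h(\bG)-h(\bF)\le4r\sum_{m=1}^M\frac{\|(G^m-F^m)P^m\|}{n\sqrt{s_m}}.
\]
\item[(ii)] In all cases, $|h(\bG)^2-h(\bF)^2|\le4r^2\sum_m\|G^m-F^m\|/n$.
\end{itemize}
\end{lemma}

\begin{proof}
Pass from $\bG$ to $\bF$ by changing one matrix at a time. It suffices to show that changing $G:=G^m$ to $F:=F^m$ costs at most the $m$-th summand. Represent the other current matrices by vectors $y_i^l\in\R^n$ ($l\ne m$), and let $Z$ be the matrix with rows
\[
z_i=\bigotimes_{l\ne m}y_i^l-\bigotimes_{l\ne m}\bar y^l\qquad(i\in[n]).
\]
Since $\|y^l_i\|\le r_l$, we have $\|Z\|_F\le2r\sqrt n$. Up to the order of its factors, the tensor in \eqref{eq:h} is $\frac1n\sum_iy_i^m\otimes z_i$. The values of $h$ before and after the change are therefore $g/n$ and $f/n$, where
\[
g^2=\langle Z,GZ\rangle_F,\qquad f^2=\langle Z,FZ\rangle_F .
\]
Thus $|g^2-f^2|\le4r^2n\|G-F\|$, which gives (ii).

For (i), write $P=P^m$, $s=s_m$ and $W=PZ$. Expanding $\langle Z-W,F(Z-W)\rangle_F\ge0$ gives $f^2\ge\langle2Z-W,FW\rangle_F$, while $G=GP=PG$ gives $g^2=\langle2Z-W,GW\rangle_F$. Hence
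\[
g^2-f^2\le\big\langle(2I-P)Z,(G-F)PW\big\rangle_F
\stackrel{(a)}{\le}2\|Z\|_F\,\|(G-F)P\|\,\|W\|_F
\stackrel{(b)}{\le}\frac{4r\|(G-F)P\|}{\sqrt s}\,g .
\]
Step (a) uses $\|2I-P\|\le2$. Step (b) uses $ns\|W\|_F^2\le g^2$, which holds as $nsP\preceq G$. If $g>f$, then $g-f\le(g^2-f^2)/g$, and division by $n$ gives the claim. If $g\le f$, there is nothing to prove.
\end{proof}

Next we bound the truncation error. Assume $\lambda^m_d>0$. Let $\Pi^m$ be the orthogonal projection onto the span of $d^m$ leading orthonormal eigenvectors of $C^m$, with ties broken arbitrarily, and let $\Pi=\bigotimes_m\Pi^m$.

\begin{lemma}[Population truncation]\label{lem:truncation}
We have $H-\|\Pi T\|\le\beta$.
\end{lemma}

\begin{proof}
Let $Q^m$ act as $I-\Pi^m$ on the $m$-th tensor factor and as the identity on the others. Up to the order of the factors, $Q^mT=\E[R\otimes z]$, where
\[
R=(I-\Pi^m)\phi^m(X^m),\qquad z=\bigotimes_{l\ne m}\phi^l(X^l)-\bigotimes_{l\ne m}\E\,\phi^l(X^l).
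\]
If $\zeta_1,\zeta_2,\dots$ are the coordinates of $z$ in an orthonormal basis, then
\[
\|Q^mT\|^2=\sum_j\sup_{\|v\|\le1}\big(\E[\langle v,R\rangle\zeta_j]\big)^2
\stackrel{(a)}{\le}\lambda^m_{d+1}\sum_j\E\,\zeta_j^2\stackrel{(b)}{\le}4\lambda^m_{d+1}.
\]
Step (a) is the Cauchy-Schwarz inequality with $\E\langle v,R\rangle^2\le\lambda^m_{d+1}$, and (b) uses $\|z\|\le2$. The $Q^m$ are commuting orthogonal projections and $\Pi=\prod_m(I-Q^m)$, so $I-\Pi\preceq\sum_mQ^m$. Consequently,
\[
H\,(H-\|\Pi T\|)\le H^2-\|\Pi T\|^2\le\sum_m\|Q^mT\|^2\le4\Lambda .
\]
Together with $H-\|\Pi T\|\le H$, this is the claim.
\end{proof}

The last lemma contains all the probability needed for Theorem~\ref{thm:main}.

\begin{lemma}[Concentration]\label{lem:event}
The following event $\cE$ has probability at least $1-\eta$:
\[
\|T_n-T\|\le\sigma,\qquad \|\hat C^m-C^m\|\le\eps,\qquad\|A^m-K^m\|\le n\eps\qquad(m\in[M]).
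\]
\end{lemma}

\begin{proof}
Let $\ell=\log(16M/\eta)>3$, so that $2e^{-\ell}=\eta/(8M)$ and $n\eps=\sqrt{8n\ell}$.
\begin{itemize}
\item \textbf{Latent positions}: We apply Lemma~\ref{lem:hoeffding}(ii), noting that centering at most doubles a bound on the norm. The average of $\bigotimes_m\phi^m(X_i^m)$ is within $2a\sqrt{2\log(16/\eta)/n}$ of its mean, except with probability $\eta/8$. The average of $\phi^m(X_i^m)$ is within $a_m\eps$ of its mean, and $\hat C^m$ is within $\eps$ of $C^m$ in Hilbert-Schmidt norm, each except with probability $\eta/(8M)$. Now replace the factors of $\bigotimes_m\E\,\phi^m(X^m)$ by the averages one at a time. All factors have norm at most $1$, so the tensor moves by at most $\eps\sum_ma_m$. Hence $\|T_n-T\|\le\sigma$.
\item \textbf{Edges}: Condition on the latent positions, and let $B$ be $A^m-K^m$ with its diagonal set to zero. For a unit vector $v$, the terms of $v^\top Bv=\sum_{i<j}2v_iv_jB_{ij}$ are independent and centered. They lie in intervals whose squared lengths sum to $4\sum_{i<j}v_i^2v_j^2\le2$. Apply Lemma~\ref{lem:hoeffding}(i) with $x=n\log9+\ell\le\frac54n\ell$ to each $v$ in the net of Lemma~\ref{lem:net}. Except with probability $\eta/(8M)$,
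\[
\|A^m-K^m\|\le1+\|B\|\le1+\sqrt{5n\ell}\le\sqrt{8n\ell},
\]
where the last step uses $n\ell\ge6$.
\end{itemize}
The exceptional probabilities sum to $\eta/8+3M\cdot\eta/(8M)\le\eta$.
\end{proof}

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:main}}

We work on $\cE$. Let $K_0^m$ be the Gram matrix of the vectors $\Pi^m\phi^m(X_i^m)$, so that $h(\bK_0)=\|\Pi T_n\|$. We first locate the spectra for a fixed $m$, which we drop from the notation.
\begin{itemize}
\item \textbf{Matrix $K_0$}: The non-zero eigenvalues of $K_0/n$ and of $(K-K_0)/n$ are those of $\hat C$ compressed to the chosen leading eigenspace of $C$ and to its orthogonal complement, respectively. Since $\|\hat C-C\|\le\eps$, the non-zero eigenvalues of $K_0$ are at least $n(\lambda_d-\eps)\ge n\lambda_d/2$, and
\begin{equation}\label{eq:K0}
0\preceq K-K_0\preceq n(\lambda_{d+1}+\eps)I .
\end{equation}
\item \textbf{Matrix $\hat K$}: Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $A/n$. Lemma~\ref{lem:weyl}, applied to $(A/n,K/n)$ and to $(\hat C,C)$, gives $|\mu_j-\lambda_j|\le2\eps$. Hence $\mu_d\ge\lambda_d/2>\eps$, whereas $K\succeq0$ gives $\mu_n\ge-\eps$. So the $d$ leading eigenpairs of $|A|$ are $d$ leading eigenpairs of $A$. With $P=UU^\top$, it follows that
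\begin{equation}\label{eq:Khat}
\hat K=AP,\qquad S\succeq\tfrac12n\lambda_dI,\qquad -n\eps I\preceq A-\hat K\preceq n(\lambda_{d+1}+2\eps)I .
\end{equation}
\end{itemize}
We have $(\hat K-K)P=(A-K)P$ and $\hat K-K_0=(K-K_0)+(A-K)-(A-\hat K)$. By \eqref{eq:K0} and \eqref{eq:Khat},
\begin{equation}\label{eq:norms}
\|(\hat K-K)P\|\le n\eps,\qquad\|\hat K-K_0\|\le n(\lambda_{d+1}+3\eps).
\end{equation}

The diagonal entries of $K^m$ and $K_0^m$ are at most $1$, and $\hat K^m_{ii}=\|\hat\phi^m_i\|^2$. Therefore Lemma~\ref{lem:stability}(i) applies, with $r=\rho$ and $s_m=\lambda_d^m/2$, to both $(\bG,\bF)=(\hat\bK,\bK)$ and $(\bG,\bF)=(\bK_0,\hat\bK)$. By \eqref{eq:norms} and $4\sqrt2\le6$,
\[
\hat H-h(\bK)\le6\rho\sum_m\frac{\eps}{\sqrt{\lambda^m_d}},\qquad
h(\bK_0)-\hat H\le6\rho\sum_m\frac{\lambda^m_{d+1}+3\eps}{\sqrt{\lambda^m_d}} .
\]
The first inequality gives \eqref{eq:upper}, since $h(\bK)=\|T_n\|\le H+\sigma$. The second gives \eqref{eq:lower}, since $h(\bK_0)=\|\Pi T_n\|\ge\|\Pi T\|-\sigma\ge H-\beta-\sigma$ by Lemma~\ref{lem:truncation}.\qed

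\subsubsection{Proof of Corollary~\ref{cor:ws}}

Let $u=\sqrt{\log(3456Mn/\eta)/n}$, so that $\eps\le3u$. Since $c_1^m\ge1$, condition (A) gives $\lambda^m_d\ge\delta^m\ge16u\ge4\eps$, and Theorem~\ref{thm:main} applies. We compare \eqref{eq:lower} with \eqref{eq:ws} term by term.
\begin{itemize}
\item \textbf{Last term}: We have $\lambda^m_{d+1}\le6\sqrt{d^m}\,u$ by (B), and $\rho\le d_k$ by (C). Hence
\[
6\rho\,\frac{\lambda^m_{d+1}+3\eps}{\sqrt{\lambda^m_d}}\le90\,d_k\sqrt{\frac{d^m}{\delta^m}}\;u\le2d_kD_m .
\]
\item \textbf{Term $\beta$}: If $\lambda^m_{d+1}>0$, then $b_m^2\ge1/\lambda^m_{d+1}$ and $\cN_m\ge\lambda^m_{d+1}/(\lambda^m_{d+1}+t_m)$. Thus
\[
b_m\sqrt{\cN_m}\,(\lambda^m_{d+1}+t_m)\ge\sqrt{\lambda^m_{d+1}},
\]
which also holds if $\lambda^m_{d+1}=0$. So the middle term of \eqref{eq:ws} is at least $2\sum_m(\lambda^m_{d+1})^{1/2}\ge2\sqrt\Lambda\ge\beta$.
\end{itemize}
This proves \eqref{eq:ws}. Finally, if $t_m\le\lambda_1^m$ for all $m$, then $\cN_m\ge1/2$. With $1/H$ in place of $b_m$, the middle term is then at least $3\sqrt3\,\Lambda/H\ge\beta$. If $H=0$, then $\beta=0$ and no middle term is needed.\qed

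\section{Growing Embedding Dimensions}\label{sec:rates}

We prove Theorem~\ref{thm:rate}. Fix $\eta\in(0,1)$. Then $\eps$ and $\sigma$ are $\cO(n^{-1/2})$, so $\lambda_d^m\ge4\eps$ for large $n$, and everything shown in the proof of Theorem~\ref{thm:main} holds on $\cE$. The implied constants below are deterministic and may depend on $\eta$.
\begin{itemize}
\item \textbf{Bound on $\rho$}: Drop the index $m$, and put $N=A-K$ and $s=n\lambda_d/2=\Omega(n^{2/3})$. On $\cE$ we have $S\succeq sI$ and $\|N\|\le n\eps\le s$. Hence $V=S^{-1/2}U^\top K^{1/2}$ satisfies
\[
VV^\top=I-S^{-1/2}U^\top NUS^{-1/2}\preceq2I.
\]
Using $U^\top=S^{-1}U^\top(K+N)$ twice, we get
\begin{equation}\label{eq:rows}
\hat\phi_i=S^{-1/2}U^\top(K+N)e_i=VK^{1/2}e_i+S^{-1}VK^{1/2}Ne_i+S^{-3/2}U^\top N^2e_i .
\end{equation}
Since $\|K^{1/2}e_j\|\le1$, each term of $K^{1/2}Ne_i=\sum_jN_{ji}K^{1/2}e_j$ has norm at most $1$. Given the latent positions, the terms with $j\ne i$ are independent and centered. By Lemma~\ref{lem:hoeffding}(ii), the event $\cE'$ that $\|K^{1/2}Ne_i\|\le1+\sqrt{2n\log(2n^2)}$ for all $i$ and $m$ has probability at least $1-M/n$. On $\cE\cap\cE'$, \eqref{eq:rows} yields
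\[
\max_i\|\hat\phi_i\|\le\sqrt2+\cO\big(s^{-1}\sqrt{n\log n}\big)+\cO\big(s^{-3/2}n\big)=\cO(1),
\]
and so $\rho=\cO(1)$.
\item \textbf{Case $H=0$}: Here $|H-\hat H|=\hat H$, which is $\cO(\sum_m(n\lambda^m_d)^{-1/2})$ on $\cE\cap\cE'$ by \eqref{eq:upper} and $\lambda^m_d\le1$.
\item \textbf{Case $H>0$}: On $\cE$ we have $h(\bK)\ge H-\sigma\ge H/2$ for large $n$, and \eqref{eq:Khat} gives $\|K^m-\hat K^m\|\le n(\lambda^m_{d+1}+3\eps)$. By Lemma~\ref{lem:stability}(ii), on $\cE\cap\cE'$,
\[
|H-\hat H|\le\sigma+\frac{|h(\bK)^2-\hat H^2|}{h(\bK)}\le\sigma+\frac{8\rho^2}{H}(\Lambda+3M\eps)=\cO\big(\Lambda+n^{-1/2}\big).
\]
\end{itemize}
The event $\cE\cap\cE'$ has probability at least $1-\eta-M/n$, and $\eta$ was arbitrary. This proves the theorem.\qed

\end{document}
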